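\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\cq}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CFR}{\mathscr{C}_{\text{F-R}}}
\newcommand{\CPIR}{\mathscr{C}_{PIR}}
\newcommand{\CFRl}{\mathscr{C}^{\mathrm{lin}}_{\text{F-R}}}
\newcommand{\CPIRl}{\mathscr{C}^{\mathrm{lin}}_{PIR}}
\allowdisplaybreaks

\title{Symmetric PIR on Graphs with Fully Replicated Randomness: Optimal Conversion of Linear PIR Schemes and the Capacity of Paths and Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
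\maketitle

\begin{abstract}
We study symmetric private information retrieval (SPIR) when the $N\geq 3$ servers are the vertices of a connected simple graph, each edge is a message stored at its two ends, and all servers hold the same common randomness. Meel and Ulukus converted PIR schemes with a symmetric retrieval property into SPIR schemes, at an extra download of $\frac{N}{2(N-1)}$ messages. We give a conversion for all linear PIR schemes, and prove that optimizing it over the starting scheme yields exactly the linear SPIR capacity. We then show that an extra download of $\frac12$ message over any linear PIR scheme suffices, and that this constant is optimal for every $N$. With no linearity restriction, we prove that the SPIR capacity is $\frac{2}{N+1}$ for the path and $\frac{2(N-1)}{N^2}$ for the cycle. We also find the minimum common randomness for both, and extend these results to every uniform edge multiplicity. Finally, we give an infinite family of connected graphs whose SPIR and PIR capacities are equal.
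\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user obtains one message from several non-colluding servers, and no server learns which one. The best ratio of message size to download size is the capacity, which Sun and Jafar determined for fully replicated databases \cite{SJ17}. Symmetric PIR (SPIR) \cite{spir_first} asks in addition that the user learn nothing about the other messages. This requires common randomness at the servers. For fully replicated databases, the SPIR capacity and the least amount of randomness were found in \cite{c_spir}.

When each message is stored on only two servers, the storage is described by a graph \cite{graphbased_pir}. The PIR capacity is $\frac{2}{N+1}$ for the cycle $\mathbb{C}_N$ \cite{BU19} and $\frac2N$ for the path $\mathbb{P}_N$ \cite{kong}; see \cite{SGT23,ge} for other graphs. Meel and Ulukus studied SPIR in this model, first with randomness replicated along the edges \cite{MU_edge}, and then with randomness shared by all servers \cite{MU_full}. The second setting is the subject of this paper, and its capacity is denoted by $\CFR(G)$.

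The main theorem of \cite{MU_full} starts from a PIR scheme whose answers are sums of message symbols, and which retrieves half of the desired message from each of the two servers storing it. The latter condition is the symmetric retrieval property (SRP). If this scheme downloads $D$ symbols per desired symbol, the resulting SPIR scheme downloads $D+\frac{N}{2(N-1)}$. Together with the converses of \cite{MU_full}, this gives
\begin{align}\label{eq:old}
\frac{2}{N+\frac{N}{N-1}}\leq \CFR(\mathbb{P}_N)\leq\frac{2}{N+\frac{2}{N-1}},\qquad
\frac{2}{N+1+\frac{N}{N-1}}\leq \CFR(\mathbb{C}_N)\leq\frac{2}{N+1+\frac{1}{N-1}},
\end{align}
and a separate scheme gives $\CFR(\mathbb{P}_3)=\frac12$. The extended version \cite{MU_journal} adds a conversion for star graphs, lower bounds on the randomness, and bounds for multigraphs. It leaves the gaps in \eqref{eq:old} open.

We remove the SRP requirement and lower the extra download. Our conversion takes any linear PIR scheme. It pays only for those desired symbols that a single answer reveals, and it uses linear dependencies among the answers to pay even less. This characterizes the linear SPIR capacity. On every connected simple graph with $N\geq3$, it leads to an extra download of at most $\frac12$ over any linear PIR scheme. It also closes both gaps in \eqref{eq:old}, for the path with the help of a new converse. For instance, the best rate on $\mathbb{C}_3$ rises from $\frac{4}{11}$ to the capacity $\frac49$. On paths the extra download is exactly $\frac12$, while on two triangles joined by an edge it is zero.

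\section{System Model}
We use the model of \cite{MU_full}. There are $N\geq3$ servers and $K$ independent messages $W_1,\ldots,W_K$, each uniform on $\mathbb{F}_q^L$. Entropies are in $q$-ary units. The servers are the vertices of a connected graph $G$, whose edges are indexed by $[K]$. Server $n$ stores the set $\cw_n$ of messages on its incident edges. Parallel edges are allowed unless $G$ is said to be simple. The multigraph $G^{(r)}$ is obtained from a simple graph $G$ by replacing each edge with a \emph{bundle} of $r$ parallel edges. We write $W_J=\{W_k:k\in J\}$, and $W_{\overline{J}}$ for the other messages.

All servers hold common randomness $\cR$, a string of uniform symbols. The user holds private randomness $\cq$. The messages, $\cR$ and $\cq$ are independent. To retrieve $W_k$, the user sends server $n$ a query $Q_n^{[k]}$, which is a function of $\cq$. The server returns an answer $A_n^{[k]}$, which is a function of $(Q_n^{[k]},\cw_n,\cR)$. For all $n$ and $k$, an SPIR scheme satisfies user privacy, reliability and database privacy,
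\begin{align}
(Q_n^{[k]},A_n^{[k]},\cw_n,\cR)&\sim(Q_n^{[1]},A_n^{[1]},\cw_n,\cR),\label{eq:user}\\
H(W_k|A_{1:N}^{[k]},\cq)&=0,\label{eq:rel}\\
I(W_{\overline{k}};A_{1:N}^{[k]}|\cq)&=0.\label{eq:db}
\end{align}
Its rate and total randomness ratio are
\begin{align}
R_{\text{F-R}}=\frac{L}{\sum_{n}H(A_n^{[k]})},\qquad \rho_{total}=\frac{H(\cR)}{L}.
\end{align}
Over all SPIR schemes on $G$, the supremum of the rate is $\CFR(G)$, and the infimum of the ratio is $\rho^*_{total}(G)$. Dropping $\cR$ and \eqref{eq:db} gives PIR, with capacity $\CPIR(G)$. A scheme is \emph{linear} if, for each query, the answer is a linear function of the stored symbols. Restricting to linear schemes gives $\CFRl(G)$ and $\CPIRl(G)$.

We describe linear PIR schemes by subspaces. Let $V_k$ be the space of linear forms in the symbols of $W_k$, and let $V_J=\bigoplus_{k\in J}V_k$. A query to server $n$ is a subspace $P_n$ of linear forms in $\cw_n$, and the server evaluates a fixed basis of $P_n$. Thus, a linear PIR scheme $\Pi$ is a family of distributions $\mu_1,\ldots,\mu_K$ on tuples $(P_1,\ldots,P_N)$ with two properties. The marginal of each $P_n$ under $\mu_k$ does not depend on $k$, and $V_k\subseteq\sum_nP_n$ holds with probability one under $\mu_k$. The normalized download of $\Pi$ is
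\begin{align}
D(\Pi)=\frac1L\sum_n\EE\dim P_n .
\end{align}
The rate of $\Pi$ is at most $1/D(\Pi)$, and step a) of Section~\ref{sec:algo} gives schemes with fixed answer lengths that approach this value. Hence, $1/\CPIRl(G)=\inf_\Pi D(\Pi)$.

\section{Main Results}
The cost of our conversion is given by the following parameters.

\begin{definition}\label{def:tau}
For a linear PIR scheme $\Pi$, the \emph{exposure} of $W_k$ at server $n$ and the \emph{redundancy} of $\mu_k$ are
\begin{align}\label{eq:params}
\sigma_{n,k}=\frac1L\,\EE\dim(P_n\cap V_k),\qquad
\nu_k=\frac1L\,\EE_{\mu_k}\Big[\sum_n\dim P_n-\dim\sum_nP_n\Big].
\end{align}
The \emph{deficits} are $\delta_{n,k}=\sigma_{n,k}-\nu_k$. The \emph{overhead} $\tau(\Pi)$ is the minimum of $\sum_ny_n$ over all $y_1,\ldots,y_N\geq0$ such that
\begin{align}\label{eq:y}
\sum_{n'\neq n}y_{n'}\geq\delta_{n,k},\qquad n\in[N],\ k\in[K].
\end{align}
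\end{definition}
Put $\delta_n=\max\{0,\max_k\delta_{n,k}\}$. A total $\tau$ is feasible if and only if there are $y_n\in[0,\tau-\delta_n]$ with sum $\tau$. Therefore,
\begin{align}\label{eq:tau}
\tau(\Pi)=\max\Big\{\max_n\delta_n,\ \frac{1}{N-1}\sum_n\delta_n\Big\}.
\end{align}

\begin{theorem}\label{thm:convert}
For every linear PIR scheme $\Pi$ on $G$, there are linear SPIR schemes on $G$ with $\rho_{total}=R_{\text{F-R}}^{-1}-1$ and with rates arbitrarily close to $1/(D(\Pi)+\tau(\Pi))$. This rate is attained if the probabilities in $\Pi$ are rational. Moreover,
\begin{align}\label{eq:char}
\frac{1}{\CFRl(G)}=\inf_\Pi\big(D(\Pi)+\tau(\Pi)\big),
\end{align}
where the infimum is over the linear PIR schemes on $G$.
\end{theorem}
The construction is in Section~\ref{sec:algo} and the converse is in Section~\ref{sec:linconv}. The overhead of a given scheme can exceed $\frac12$. Our main result, proved in Section~\ref{sec:half}, shows that this can always be avoided by modifying the scheme first.

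\begin{theorem}\label{thm:half}
Let $G$ be a connected simple graph with $N\geq3$. For every linear PIR scheme $\Pi$ on $G$, there is a linear PIR scheme $\Pi'$ on $G$ with $D(\Pi')+\tau(\Pi')\leq D(\Pi)+\frac12$. Consequently,
\begin{align}\label{eq:half}
\CFR(G)\geq\frac{1}{D(\Pi)+\frac12}\qquad\text{and}\qquad
0\leq\frac{1}{\CFRl(G)}-\frac{1}{\CPIRl(G)}\leq\frac12 .
\end{align}
\end{theorem}
The schemes covered by \cite[Theorem 1]{MU_full} are linear, so Theorem~\ref{thm:half} gives a strictly higher rate whenever that theorem applies. It also covers linear PIR schemes of rate above $\frac2N$, which SRP excludes, since SRP forces every answer to have entropy at least $L/2$. Our randomness ratio is at most $D(\Pi)-\frac12$, up to an arbitrarily small term, while that of \cite{MU_full} is $\frac{K-1}{2}+\frac{N}{2(N-1)}$. On a dense graph with $D(\Pi)\leq N$, this is a reduction from order $N^2$ to order $N$.

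The remaining results hold over all schemes, linear or not.

\begin{theorem}\label{thm:pc}
For all $N\geq3$ and $r\geq1$,
\begin{align}
\frac{1}{\CFR(\mathbb{P}_N^{(r)})}=N-\frac{N-1}{2^r},\qquad
\frac{1}{\CFR(\mathbb{C}_N^{(r)})}=N-\frac{N(N-2)}{2^r(N-1)}.
\end{align}
For both families, $\rho^*_{total}(G)=\CFR(G)^{-1}-1$, and a single scheme attains both optima.
\end{theorem}

\begin{corollary}\label{cor:pc}
For all $N\geq3$,
\begin{align}
\CFR(\mathbb{P}_N)&=\frac{2}{N+1}, & \rho^*_{total}(\mathbb{P}_N)&=\frac{N-1}{2},\\
\CFR(\mathbb{C}_N)&=\frac{2(N-1)}{N^2}, & \rho^*_{total}(\mathbb{C}_N)&=\frac{N-1}{2}+\frac{1}{2(N-1)}.
\end{align}
\end{corollary}
Theorem~\ref{thm:pc} is proved in Sections~\ref{sec:pcach} and~\ref{sec:pcconv}. For $\mathbb{C}_N$, it shows that the converses of \cite{MU_full,MU_journal} are tight. For $\mathbb{P}_N$ with $N\geq4$, it improves both sides of \eqref{eq:old}. Since $\mathbb{P}_N$ has a linear PIR scheme with $D=\frac N2$, the constant $\frac12$ in \eqref{eq:half} cannot be lowered for any $N$, even by nonlinear SPIR schemes. The other extreme in \eqref{eq:half} is attained as well.

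\begin{theorem}\label{thm:free}
Let $G$ be a connected simple graph with exactly $c\geq2$ cycles, which are pairwise vertex-disjoint. Suppose that the vertices on no cycle, if there are any, can be partitioned into paths of $G$ with at least two vertices each. Then,
\begin{align}
\CFR(G)=\CPIR(G)=\frac{2}{N+c},
\end{align}
and both capacities are attained by linear schemes.
\end{theorem}
The proof is in Sections~\ref{sec:freeach} and~\ref{sec:freeconv}. It shows that the strict inequality $\CFR(G)<\CPIR(G)$, stated without proof in \cite[eq.~(10)]{MU_full} and \cite[eq.~(10)]{MU_journal}, does not hold for all graphs. We do not know whether Theorem~\ref{thm:half} has an analogue for nonlinear PIR schemes.

\section{SPIR from Linear PIR Schemes}
Two ingredients of the construction come from earlier work. Masks that cancel in the decoded sum are standard in SPIR \cite{spir_first,c_spir}. Downloading uncoded randomness, and hiding its role through a private relabeling of $\cR$, is the approach of \cite{MU_full}; see also \cite{WU} for a user who holds part of $\cR$. The difference here is that masks are attached to the answer symbols according to a suitably chosen decoder, and not to the message symbols. The relabeling is then a random invertible linear map in place of a permutation.

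\subsection{Motivating Example}
\begin{example}[Path graph]
Consider $\mathbb{P}_4$ with $L=2$. Let $(a_1,a_2)$, $(b_1,b_2)$, $(c_1,c_2)$ be the three messages after private independent permutations. Let $\cR$ have three symbols, and put $(s_1,s_2,s_3)^\top=\Gamma\cR$, where the user draws the invertible matrix $\Gamma$ uniformly. The answers are shown in Table~\ref{tab:p4}. Each server is told only the coefficients of its own masks, and these are uniformly random linearly independent vectors for every $k$. The five masks have rank three. Hence, the combinations of answers that are free of $\cR$ form a space of dimension two, and they give exactly the desired message. The rate is $\frac25$, compared with $\frac38$ in \eqref{eq:old}.
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
& server 1 & server 2 & server 3 & server 4\\ \hline
$k=1$ & $a_1+s_1$ & $s_1,\ \ a_2+b_2+s_2$ & $b_2+c_2+s_2+s_3$ & $c_2+s_3$\\
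$k=2$ & $a_1+s_1$ & $s_2,\ \ a_1+b_1+s_1$ & $b_2+c_2+s_3$ & $c_2+s_3$\\
$k=3$ & $a_1+s_1$ & $s_3,\ \ a_1+b_1+s_1+s_2$ & $b_1+c_1+s_2$ & $c_2+s_3$\\ \hline
\end{tabular}
\caption{Answer table for $\mathbb{P}_4$.}\label{tab:p4}
\end{table}

\subsection{Algorithm Description}\label{sec:algo}
For fixed $L$, the linear PIR schemes form a rational polytope, on which $D$ and $\tau$ are continuous. It therefore suffices to treat $\Pi$ with rational probabilities. Fix a rational solution of \eqref{eq:y} with $\sum_ny_n=\tau(\Pi)$. We work over an extension field $\mathbb{F}$ of $\mathbb{F}_q$ with more than $N$ elements. This only groups symbols together, and it changes none of the dimensions in \eqref{eq:params}. Let $W_k$ be the desired message.

\paragraph{Query generation} Choose $T$ such that all probabilities of $\Pi$ and all $y_n$ are multiples of $1/T$. Each message now consists of $T$ blocks of $L$ symbols, so its length is $\hat L=TL$. The user lists $T$ tuples $(P_1,\ldots,P_N)$ with exactly the frequencies $\mu_k$, and assigns them to the blocks in uniformly random order. Let $M_n$ be the matrix whose rows are the basis forms requested from server $n$, block by block, followed by $\hat Ly_n$ zero rows. Its number of rows $d_n$ is a constant, and
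\begin{align}
d:=\sum_nd_n=\hat L\big(D(\Pi)+\tau(\Pi)\big).
\end{align}
Let $M$ be the matrix obtained by stacking $M_1,\ldots,M_N$.

\paragraph{Choice of decoder} Let $U_n\subseteq\mathbb{F}^d$ be the space of row vectors supported on the rows of server $n$. Let $Y$ be the space of $z\in\mathbb{F}^d$ for which the form $zM$ involves only $W_k$, and let $Y_0=\{z:zM=0\}$. The rank of $M$ is $\hat L(D(\Pi)-\nu_k)$, and its row space contains all forms in $W_k$. Hence,
\begin{align}
\dim Y_0=\hat L\Big(\nu_k+\sum_{n'}y_{n'}\Big),\qquad \dim Y=\dim Y_0+\hat L,\qquad \dim(Y\cap U_n)=\hat L(\sigma_{n,k}+y_n).
\end{align}
By \eqref{eq:y}, each of the $N+1$ subspaces $Y_0,Y\cap U_1,\ldots,Y\cap U_N$ has codimension at least $\hat L$ in $Y$. It follows that there is a subspace $Z\subseteq Y$ with
\begin{align}\label{eq:Z}
\dim Z=\hat L,\qquad Z\cap Y_0=0,\qquad Z\cap U_n=0\quad\text{for all } n.
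\end{align}
To see this, start from $Z=0$. While $\dim Z<\hat L$, the sums of $Z$ with the $N+1$ subspaces are proper subspaces of $Y$. They do not cover $Y$, since $|\mathbb{F}|>N$. Adjoining a vector of $Y$ outside their union keeps all the intersections trivial.

\paragraph{Common randomness assignment} Let $\cR$ be a column of $d-\hat L$ uniform symbols. The user picks a $d\times(d-\hat L)$ matrix $B$ with left kernel $Z$. Let $B_n$ consist of its rows that belong to server $n$. These rows are linearly independent, because $Z\cap U_n=0$. The user then draws an invertible matrix $\Gamma$ of order $d-\hat L$, uniformly and independently of everything else.

\paragraph{Answer formation} Server $n$ receives $(M_n,B_n\Gamma)$ and returns
\begin{align}
A_n^{[k]}=M_nW+B_n\Gamma\cR,
\end{align}
where $W$ is the column of all message symbols.

Each answer is uniform on $\mathbb{F}^{d_n}$, so $R_{\text{F-R}}=\hat L/d$ and $\rho_{total}=d/\hat L-1$, as claimed in Theorem~\ref{thm:convert}. It remains to check \eqref{eq:user}--\eqref{eq:db}.

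\textit{Reliability:} For $z\in Z$, we have $zA_{1:N}^{[k]}=zMW$. By \eqref{eq:Z}, the map $z\mapsto zM$ is a bijection from $Z$ onto the forms in $W_k$.

\textit{User privacy:} The subspaces sent to server $n$ are a uniformly random arrangement of a multiset that does not depend on $k$. So the law of $M_n$ does not depend on $k$. Given $M$ and $B$, the matrix $B_n\Gamma$ is uniform over the $d_n\times(d-\hat L)$ matrices with independent rows. Hence, the law of the query does not depend on $k$. The query is independent of $(W,\cR)$, and \eqref{eq:user} follows.

\textit{Database privacy:} Given $\cq$ and $W$, the vector $A_{1:N}^{[k]}$ is uniform on a coset of the column space of $B$. This column space is the annihilator of $Z$. The coset is therefore determined by the values $zMW$ with $z\in Z$, which depend only on $W_k$. This gives \eqref{eq:db}.

\subsection{Achievability for Paths and Cycles}\label{sec:pcach}
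We apply Theorem~\ref{thm:convert} to two PIR schemes with $L=1$, both based on the bit flip of \cite{chor}. The path scheme has the same rate as the one in \cite{kong}. For $r=1$, the cycle scheme is a one-symbol counterpart of the one in \cite{BU19}; one-symbol schemes of this kind also appear in \cite{ge}.

Server $n$ stores bundles $n-1$ and $n$. On the cycle, bundle $0$ is bundle $N$. On the path, bundles $0$ and $N$ are absent. Let $\mathbf{W}_e$ be the vector of the $r$ messages in bundle $e$. A query to server $n$ is a pair $(h,h')$ of vectors in $\{0,1\}^r$, and its answer is $h\cdot\mathbf{W}_{n-1}-h'\cdot\mathbf{W}_n$, with absent bundles omitted. The server is silent if this form is zero. A \emph{fresh} vector is an independent uniform nonzero element of $\{0,1\}^r$. Put $\zeta=2^{-r}$, and let $u$ be the unit vector that selects the desired message within its bundle.

\textit{Paths:} Let the desired message be in bundle $e$. Draw $h$ uniformly from $\{0,1\}^r$. On bundle $e$, server $e$ uses $h$ and server $e+1$ uses $h\oplus u$. On every other bundle, both servers use the same vector. To the left of $e$, these vectors are all zero if $h=0$, and all fresh otherwise. To the right of $e$, they are all zero if $h\oplus u=0$, and all fresh otherwise. The answers sum to the desired message, up to sign.

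Whatever the desired message, each server is silent with probability $\zeta$, and otherwise sees independent uniform nonzero vectors on its bundles. So the scheme is private and $D=N(1-\zeta)$. The exposures are at most $\zeta$ at servers $1$ and $N$, and zero elsewhere. Taking $y_2=\zeta$ and all other $y_n=0$ gives
\begin{align}\label{eq:pathach}
D+\tau\leq N-(N-1)\zeta .
\end{align}

\textit{Cycles:} By rotation, assume that the desired message is in bundle $N$. Put
\begin{align}
\kappa=2^r-1,\qquad p=\frac{\zeta}{(N-1)\kappa+1}.
\end{align}
The user draws $h_0$ uniformly, sets $h_N=h_0\oplus u$, and chooses $h_1,\ldots,h_{N-1}$ as follows.
\begin{enumerate}
\item If $h_N=0$, draw $\ell\in[N]$, where $\ell=1$ has probability $p/\zeta$ and every other value has probability $\kappa p/\zeta$. Take $h_1,\ldots,h_{\ell-1}$ fresh and the others zero.
\item If $h_0=0$, do the same with the indices reversed.
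\item Otherwise, take them all zero with probability $p/\zeta$, and all fresh with the remaining probability.
\end{enumerate}
Server $n$ receives $(h_{n-1},h_n)$. The answers sum to $(h_0-h_N)\cdot\mathbf{W}_N$, which is the desired message up to sign.

For $h\neq0$, every server receives $(h,0)$ with probability $p$. Indeed, for $n\geq2$, this query arises only in case 1 with $\ell=n$, which has overall probability $\kappa p$, and then $h_{n-1}$ is fresh. For $n=1$, it arises in case 1 with $\ell=1$ if $h=u$, and in case 3 if $h\neq u$. By reversal, $(0,h)$ also has probability $p$. It follows by induction from $n=0$ that $\Pr(h_n=0)=\zeta$, so $(0,0)$ has probability $\zeta-\kappa p$. The pairs of nonzero vectors are equally likely. For $1<n<N$, both entries are fresh. For $n=1$, each nonzero $h_0$ occurs together with a fresh $h_1$ with probability $\zeta-p$, and $n=N$ is symmetric.

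Thus all servers have the same query distribution, and the scheme is private. We have $D=N(1-\zeta+\kappa p)$ and $\sigma_{n,k}\leq p$. By \eqref{eq:tau},
\begin{align}\label{eq:cycleach}
D+\tau\leq N(1-\zeta+\kappa p)+\frac{Np}{N-1}=N-\frac{N(N-2)}{N-1}\,\zeta .
\end{align}
With Theorem~\ref{thm:convert}, \eqref{eq:pathach} and \eqref{eq:cycleach} prove the achievability part of Theorem~\ref{thm:pc}.

\subsection{Reducing the Extra Download to One Half}\label{sec:half}
We now prove Theorem~\ref{thm:half}. The idea is to take some highly exposed messages out of $\Pi$ and serve them by separate small schemes, which supply redundancy when they are not in use.

An \emph{idle mode} of a linear PIR scheme is any distribution on $(P_1,\ldots,P_N)$ that has the marginals of the scheme. It need not decode anything. Its redundancy is defined as in \eqref{eq:params}. We use two small schemes, applied to all $L$ symbols in parallel.

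\textit{Edge scheme:} To retrieve the message on a single edge, the user requests it from a uniformly chosen end. In idle mode, with probability $\frac12$ both ends send it, and otherwise neither does. The download is $1$, the exposures are $\frac12$, and the idle redundancy is $\frac12$.

\textit{Cycle scheme:} This is the scheme of Section~\ref{sec:pcach} with $r=1$, on a cycle of length $m$. A server sends the difference of its two messages with probability $\frac{m-1}{2m}$, sends each one of them alone with probability $\frac1{2m}$, and is otherwise silent. The download is $\frac{m+1}2$ and the exposures are at most $\frac1{2m}$. In idle mode, with probability $\frac{m-1}{2m}$, all servers send their differences. For each edge, with probability $\frac1{2m}$, its two ends send its message and the others are silent. With the remaining probability $\frac1{2m}$, all are silent. Except in the last event, the answers satisfy one linear relation, and it involves every responding server. The idle redundancy is $1-\frac1{2m}$.

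For the given scheme $\Pi$ and a set of edges $F$, define
\begin{align}
g_n(F)&=\frac1L\,\EE\dim(P_n\cap V_F),\qquad g(F)=\sum_ng_n(F),\\
\alpha(F)&=\min\Big\{1,\ \max_{k\notin F}\big(g(F\cup\{k\})-g(F)\big)\Big\},\\
\beta(F)&=\min\Big\{1,\ \min_{e\in F}\big(g(F)-g(F\setminus\{e\})\big)\Big\},
\end{align}
where $\alpha([K])=0$, and $\beta$ is used only for nonempty $F$.

\begin{lemma}\label{lem:replace}
Let $|F|=j\geq1$. There is a linear PIR scheme $\Pi_F$ on $G$ with $D(\Pi_F)=D(\Pi)+j-g(F)$, whose deficits satisfy
\begin{align}\label{eq:replace}
\delta_{n,k}\leq\alpha(F)-\frac j2\quad(k\notin F),\qquad \delta_{n,k}\leq\beta(F)-\frac j2\quad(k\in F).
\end{align}
If $F$ contains a cycle of length $m$, there is also a scheme $\Pi_F^\circ$ with $D(\Pi_F^\circ)=D(\Pi_F)-\frac{m-1}2$, for which \eqref{eq:replace} holds with $\gamma=\frac{(m-1)^2}{2m}$ added to both bounds.
\end{lemma}
\begin{Proof}
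Let $\pi_F$ be the projection that deletes the terms in $W_F$ from a linear form. Replacing each $P_n$ with $\pi_FP_n$ gives a \emph{residual} PIR scheme for the messages outside $F$, with download $D(\Pi)-g(F)$. For $k\notin F$,
\begin{align}
\dim(\pi_FP_n\cap V_k)=\dim(P_n\cap V_{F\cup\{k\}})-\dim(P_n\cap V_F),
\end{align}
so its exposures are at most $\alpha(F)$. For $e\in F$, the distribution $\mu_e$ induces an idle mode of the residual scheme. Under $\mu_e$, the space $S=\sum_nP_n$ contains $V_e$, and so
\begin{align}
\dim\pi_FS=\dim\pi_{F\setminus\{e\}}S-L\leq\sum_n\dim\pi_{F\setminus\{e\}}P_n-L .
\end{align}
This mode thus has redundancy at least $1-g(F)+g(F\setminus\{e\})$. Redundancy is nonnegative, so the best $e$ gives an idle mode with redundancy at least $1-\beta(F)$.

The scheme $\Pi_F$ runs the residual scheme and one edge scheme for each edge of $F$, all independently. The component that contains the desired message retrieves it, and the others are idle. This is the edge-disjoint composition of \cite[Theorem II.2]{kong}, with idle modes in place of dummy retrievals. The components involve disjoint sets of messages. Hence, downloads and redundancies add, and the exposure of a message is its exposure in its own component. For $k\notin F$, this gives the first bound. For $k\in F$, it gives
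\begin{align}
\delta_{n,k}\leq\frac12-\frac{j-1}2-(1-\beta(F))=\beta(F)-\frac j2 .
\end{align}

For $\Pi_F^\circ$, replace the $m$ edge schemes on the cycle with the cycle scheme. The download drops by $m-\frac{m+1}2$. If $k$ is not on the cycle, these edges contribute $-(1-\frac1{2m})$ to the bound on the deficit, instead of $-\frac m2$. If $k$ is on the cycle, they contribute $\frac1{2m}$ instead of $\frac12-\frac{m-1}2$. Both differences equal $\gamma$.
\end{Proof}

We choose $F$ greedily. Let $F_0=\emptyset$, and obtain $F_j$ from $F_{j-1}$ by adding a new edge that maximizes $g(F_j)$. Put $s_j=\alpha(F_{j-1})$, so that $s_{K+1}=0$, and put $s=s_1$. Then,
\begin{align}\label{eq:greedy}
\beta(F_j)\leq s_j\leq g(F_j)-g(F_{j-1}).
\end{align}
Write $\Pi_0=\Pi$ and $\Pi_j=\Pi_{F_j}$. All exposures of $\Pi_0$, and hence all its deficits, are at most $s$. For $j\geq1$, Lemma~\ref{lem:replace} and \eqref{eq:greedy} give
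\begin{align}\label{eq:Pij}
D(\Pi_j)-D(\Pi)\leq X_j:=\sum_{l=1}^j(1-s_l),\qquad \delta_{n,k}(\Pi_j)\leq\max\{s_j,s_{j+1}\}-\frac j2 .
\end{align}
We also put $X_0=0$. To \emph{mix} two schemes, the user chooses between them with a coin independent of $k$. Downloads and deficits are then averaged. Call $D(\Pi')+\tau(\Pi')-D(\Pi)$ the \emph{price} of $\Pi'$. In each of the following cases, we find a scheme of price at most $\frac12$.

\medskip
\textit{Case 1: $s\leq\frac{N-1}{2N}$.} By \eqref{eq:tau}, $\Pi$ itself has price at most $\frac{Ns}{N-1}\leq\frac12$.

\medskip
\textit{Case 2: $s\geq\frac12$.} Suppose first that $s_2\leq\frac12$. By \eqref{eq:replace}, a deficit of $\Pi_1$ can be positive only for the edge in $F_1$, and then only at its two ends, where it is at most $s-\frac12$. Take $y_n=s-\frac12$ at a third server and zero elsewhere. The price of $\Pi_1$ is at most $(1-s)+(s-\frac12)=\frac12$.

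Now suppose that $s_2>\frac12$. Let $j\geq2$ be the smallest index with $s_{j+1}\leq s_j$. Put $i=0$ if $s_2\geq s$, and $i=1$ otherwise. Put $t=s_{i+1}$ and $b=s_j-t$. Then $\frac12\leq t\leq s$ and $t=s_{i+1}\leq\cdots\leq s_j$. The deficits of $\Pi_i$ are at most $x=s-\frac i2>0$, and those of $\Pi_j$ are at most $x'=s_j-\frac j2\leq0$. Since $2(1-t)\leq1$,
\begin{align}
X_j-X_i\leq(j-i)(1-t)-b\leq2(1-t)\Big(\frac{j-i}2-b\Big)\leq2(1-t)(x-x').
\end{align}
Mix $\Pi_i$ and $\Pi_j$, with weight $x/(x-x')$ on $\Pi_j$. No deficit of the mixture is positive, so its price is at most $X_i+2(1-t)x$. For $i=0$, this is $2s(1-s)\leq\frac12$. For $i=1$, it is at most $(1-s)+(s-\frac12)=\frac12$.

\medskip
\textit{Case 3: $\frac{N-1}{2N}<s<\frac12$.} Let $j\geq1$ be the smallest index with $s_{j+1}\leq s$. Put
\begin{align}
F=F_j,\qquad \Delta=g(F)-js,\qquad b=\max\{0,\beta(F)-s\}.
\end{align}
We have $s_l\geq s$ for $l\leq j$. By \eqref{eq:greedy}, $0\leq b\leq\min\{\Delta,1-s\}$, and $b=0$ if $j=1$. By Lemma~\ref{lem:replace}, $D(\Pi_F)=D(\Pi)+j(1-s)-\Delta$. The deficits of $\Pi_F$ are at most $s-\frac j2$ for $k\notin F$, and at most $s+b-\frac j2$ for $k\in F$.

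\medskip
\textit{Case 3a: $j\leq N-1$, or $F$ is a Hamiltonian cycle.} Mix $\Pi$ and $\Pi_F$, with weight $\lambda=2s/j$ on $\Pi_F$. The download rises by $2s(1-s)-\lambda\Delta$. No deficit with $k\notin F$ is positive. Let $t_n=\max_{k\in F}\sigma_{n,k}(\Pi)\leq s$. For $k\in F$, the deficit of the mixture at server $n$ is at most
\begin{align}
(1-\lambda)t_n+\lambda\Big(s+b-\frac j2\Big)=\lambda\Delta-w_n,\qquad w_n:=\lambda(\Delta-b)+(1-\lambda)(s-t_n)\geq0 .
\end{align}
We claim that $\sum_nw_n\geq\lambda\Delta$. Given this, choose $y_n\in[0,w_n]$ with sum $\lambda\Delta$. Then \eqref{eq:y} holds, and the price is at most $2s(1-s)\leq\frac12$.

To prove the claim, put $\Theta=\sum_n(s-t_n)$, so that $\sum_nw_n=N\lambda(\Delta-b)+(1-\lambda)\Theta$. If $j\leq N-1$, then $\sum_nt_n\leq\sum_{k\in F}g(\{k\})\leq(N-1)s$, and so $\Theta\geq s$. It is then enough to show that $(1-\lambda)s\geq\lambda b$. For $j=1$, this holds because $b=0$. For $j\geq2$, it holds because $\lambda\leq s$ and $b\leq1-s\leq1-\lambda$.

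If $F$ is a Hamiltonian cycle, each server $n$ meets exactly two edges $e',e''$ of $F$. Therefore,
\begin{align}
\sum_{e\in F}\big(g_n(F)-g_n(F\setminus\{e\})\big)=2g_n(F)-\sigma_{n,e'}(\Pi)-\sigma_{n,e''}(\Pi)\leq2g_n(F)-t_n .
\end{align}
Summing over $n$ gives $N\beta(F)\leq2(Ns+\Delta)-(Ns-\Theta)$, and hence $Nb\leq2\Delta+\Theta$. Since $\lambda\leq\frac12$,
\begin{align}
\sum_nw_n\geq\lambda(N\Delta-Nb+\Theta)\geq\lambda(N-2)\Delta\geq\lambda\Delta .
\end{align}

\textit{Case 3b: $j\geq N$ and $F$ is not a Hamiltonian cycle.} The set $F$ contains a cycle. If that cycle is Hamiltonian, then $F$ also contains a chord of it. In either event, $F$ contains a cycle of length $m$ with $3\leq m\leq N-1\leq j-1$, which we use to form $\Pi_F^\circ$. The deficits of $\Pi_F^\circ$ are at most $s-\eta$, where
\begin{align}
\eta:=\frac j2-\gamma-b\geq\frac32-\frac1{2m}-b\geq1-b\geq s .
\end{align}
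Mix $\Pi$ and $\Pi_F^\circ$, with weight $s/\eta$ on $\Pi_F^\circ$. No deficit of the mixture is positive. Its price is $sX/\eta$, where
\begin{align}
X:=D(\Pi_F^\circ)-D(\Pi)\leq j(1-s)-b-\frac{m-1}2 .
\end{align}
Write $s=\frac12-\epsilon$, so that $0<2\epsilon<\frac1N\leq\frac1{m+1}$. Here $N\geq4$, so $b\leq\frac12+\epsilon<\frac58<\frac{m-1}m$. This gives $b+\gamma\leq\frac{(m-1)(m+1)}{2m}$, and
\begin{align}
2(1-s)\eta-X\geq\frac{m-1}2-\gamma-2\epsilon(b+\gamma)=\frac{m-1}{2m}-2\epsilon(b+\gamma)\geq0 .
\end{align}
The price is again at most $2s(1-s)\leq\frac12$.

This proves the first statement of Theorem~\ref{thm:half}. The bounds \eqref{eq:half} then follow from Theorem~\ref{thm:convert} and $\tau\geq0$.

\subsection{Achievability for Graphs with Disjoint Cycles}\label{sec:freeach}
Let $G$ be as in Theorem~\ref{thm:free}. Call each cycle, and each vertex on no cycle, a \emph{part}. The edges on no cycle are bridges, and they join the parts into a tree. We construct a PIR scheme with $L=1$, $D=\frac{N+c}2$ and $\tau=0$.

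\textit{Queries:} Orient each cycle. A server on a cycle is assigned a form of the cycle scheme, and it is \emph{on} if this form involves its incoming edge. This has probability $\frac{m-1}{2m}+\frac1{2m}=\frac12$. Any other server is assigned the zero form, and it is on with probability $\frac12$. A server that is on adds the sum of its bridge messages to its form. A server whose resulting form is zero is silent. The download is $\frac{m+1}2$ for each cycle of length $m$, and $\frac12$ for each other vertex, so $D=\frac{N+c}2$.

The parts are sampled as follows. If $k$ lies on a cycle, that cycle is the root of the tree, and it is sampled so as to retrieve $W_k$. Every other part has an \emph{entry bridge}, which leads towards $k$, and an \emph{entry vertex}, which is the end of that bridge in the part. If $k$ is a bridge, it is the entry bridge of both adjacent parts, and a fair coin decides which one of its ends is on; the other is off. On every bridge other than $k$, the entry vertex copies the status of the other end. Moving away from $k$, each non-root cycle is sampled from its idle mode, conditioned on the status of its entry vertex. Every status is a fair bit, so each such cycle has exactly its idle distribution. Hence, the law of each query does not depend on $k$.

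\textit{Reliability:} We claim that if the entry vertex of a part is on, then the message on its entry bridge is a linear combination of the answers of that part and the parts below it. Use induction from the leaves of the tree. A lower bridge message occurs in an answer of the part only if both ends of that bridge are on. By induction, it can be subtracted. If the part is a single vertex, what remains is the entry message. If it is a cycle, the relation of the idle mode involves the entry vertex, and it isolates the entry message. This proves the claim. If $k$ is a bridge, the claim gives $W_k$. If $k$ is on a cycle, the claim lets the user subtract all bridge messages from the answers of that cycle, and then decode $W_k$.

\textit{Overhead:} For an idle cycle of length $m$, the entry vertex is off and the cycle is not silent with probability $\frac12-\frac1{2m}\geq\frac13$. In this event, the same subtraction yields a linear relation among the answers. It involves servers of this cycle, and otherwise only servers below it. The relations of different cycles are thus in triangular form, and so they are independent. Each idle cycle therefore contributes at least $\frac13$ to $\nu_k$. If $k$ is on a cycle, then $\sigma_{n,k}\leq\frac16$ and $\nu_k\geq\frac{c-1}3\geq\frac13$. If $k$ is a bridge, then $\sigma_{n,k}\leq\frac12$ and $\nu_k\geq\frac c3\geq\frac23$. Hence $\tau=0$, and Theorem~\ref{thm:convert} gives the SPIR rate $\frac2{N+c}$. Omitting the masks gives the same PIR rate.

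\section{Upper Bounds on SPIR Capacity}
We follow the entropy arguments of \cite{c_spir,SGT23,MU_full}. Given $\cq$, the joint law of $A_n^{[k]}$, the messages and $\cR$ is determined by $Q_n^{[k]}$. Hence, by \eqref{eq:user}, for every $J\subseteq[K]$,
\begin{align}\label{eq:switch}
H(A_n^{[k]}|W_J,\cq)\quad\text{and}\quad H(A_n^{[k]}|W_J,\cR,\cq)\quad\text{do not depend on }k .
\end{align}
This is the content of \cite[Lemmas 1 and 2]{MU_full}, and we omit the superscript in such terms. The next lemma collects two steps that are used in that paper.

\begin{lemma}\label{lem:basic}
Every SPIR scheme satisfies, for all $n$ and $k$,
\begin{align}
H(A_{1:N}^{[k]}|\cq)&\geq L+H(A_n|\cq)+H(A_{1:N}^{[k]}|A_n^{[k]},W_k,\cR,\cq),\label{eq:basic}\\
H(\cR)&\geq H(A_{1:N}^{[k]}|\cq)-L.\label{eq:rand}
\end{align}
\end{lemma}
\begin{Proof}
By \eqref{eq:rel},
\begin{align}
H(A_{1:N}^{[k]}|\cq)=L+H(A_n|W_k,\cq)+H(A_{1:N}^{[k]}|A_n^{[k]},W_k,\cq).
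\end{align}
By \eqref{eq:switch}, the middle term can be evaluated at a desired index other than $k$, where \eqref{eq:db} shows that it equals $H(A_n|\cq)$. Conditioning the last term on $\cR$ gives \eqref{eq:basic}. By \eqref{eq:rel} and \eqref{eq:db}, $I(W_{[K]};A_{1:N}^{[k]}|\cq)=L$. Since $H(A_{1:N}^{[k]}|W_{[K]},\cq)\leq H(\cR)$, we obtain \eqref{eq:rand}.
\end{Proof}

For a bundle $e$ of $G^{(r)}$, put $x_{n,e}=H(A_n|W_{\overline{e}},\cR,\cq)$, and recall that $\zeta=2^{-r}$. The next lemma combines the two-server recursion of \cite{SJ17} with the two-way chain rule of \cite[Lemma 4]{MU_full}. It does not use database privacy.

\begin{lemma}\label{lem:chain}
Let $v_0,\ldots,v_\ell$ be a path in $G^{(r)}$, where bundle $e_i$ joins $v_{i-1}$ and $v_i$. Let $J$ contain no message of these bundles. Every PIR or SPIR scheme satisfies
\begin{align}\label{eq:pair}
x_{v_{i-1},e_i}+x_{v_i,e_i}\geq2(1-\zeta)L,\qquad i\in[\ell],
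\end{align}
and, for every $k$,
\begin{align}\label{eq:chain}
H(A_{v_0}^{[k]},\ldots,A_{v_\ell}^{[k]}|W_J,\cR,\cq)\geq\max\Big\{\sum_{i=1}^\ell x_{v_{i-1},e_i},\ \sum_{i=1}^\ell x_{v_i,e_i}\Big\}\geq\ell(1-\zeta)L .
\end{align}
\end{lemma}
\begin{Proof}
Number the messages of $e_i$ from $1$ to $r$. Let $\phi(t)$ be the sum of the entropies of $A_{v_{i-1}}$ and $A_{v_i}$, each conditioned on $\cR$, $\cq$ and all messages except the first $t$ of $e_i$. Under this conditioning, the other answers are constant. By \eqref{eq:switch}, we may take the $t$th message to be the desired one. The two answers then determine it. Once it is also given, their joint entropy is at least the average of their two entropies. Hence, $\phi(t)\geq L+\phi(t-1)/2$. With $\phi(0)=0$, this gives \eqref{eq:pair}.

For \eqref{eq:chain}, expand the entropy in the order $v_0,v_1,\ldots$. The messages $W_J$ and the answers of $v_0,\ldots,v_{i-2}$ are functions of $(W_{\overline{e_i}},\cR,\cq)$. So the term of $v_{i-1}$ is at least $x_{v_{i-1},e_i}$. The reverse order gives the second sum. The last inequality follows by averaging the two sums and using \eqref{eq:pair}.
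\end{Proof}

\subsection{Converse for Linear Schemes}\label{sec:linconv}
Take a linear SPIR scheme. Setting $\cR=0$ in its answers gives a linear PIR scheme $\Pi$, with $\EE\dim P_n=H(A_n|\cR,\cq)$. Define $y_n\geq0$ by $Ly_n=H(A_n|\cq)-H(A_n|\cR,\cq)$. The last term of \eqref{eq:basic} equals
\begin{align}
H(A_{1:N}^{[k]}|W_k,\cR,\cq)-H(A_n|W_k,\cR,\cq)=L\big(D(\Pi)-\nu_k-1\big)-\big(H(A_n|\cR,\cq)-L\sigma_{n,k}\big).
\end{align}
Substituting this in \eqref{eq:basic}, we get
\begin{align}
D(\Pi)+\sum_{n'}y_{n'}=\frac1L\sum_{n'}H(A_{n'}|\cq)\geq\frac1LH(A_{1:N}^{[k]}|\cq)\geq D(\Pi)+y_n+\sigma_{n,k}-\nu_k .
\end{align}
This is \eqref{eq:y}. Hence, $R_{\text{F-R}}^{-1}\geq D(\Pi)+\sum_ny_n\geq D(\Pi)+\tau(\Pi)$, which completes the proof of Theorem~\ref{thm:convert}.

\subsection{Converse for Paths and Cycles}\label{sec:pcconv}
Take any SPIR scheme and put $H^*=\max_kH(A_{1:N}^{[k]}|\cq)$. Then $\sum_nH(A_n|\cq)\geq H^*$, and $H(\cR)\geq H^*-L$ by \eqref{eq:rand}. A lower bound on $H^*$ thus bounds both the download and the randomness.

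On $\mathbb{P}_N^{(r)}$, the gain over \cite{MU_full} comes from using only one of the two sums in \eqref{eq:chain} at each end of the path. Apply \eqref{eq:basic} with $n=1$ and $k$ in bundle $1$. Condition its last term on all of bundle $1$, which together with $\cR$ and $\cq$ determines $A_1^{[k]}$. Now use $H(A_1|\cq)\geq x_{1,1}$, and the first sum in \eqref{eq:chain} for the path $2,\ldots,N$. Doing the same from the other end, we obtain
\begin{align}
H^*\geq L+\sum_{e=1}^{N-1}x_{e,e},\qquad H^*\geq L+\sum_{e=1}^{N-1}x_{e+1,e}.
\end{align}
Averaging and using \eqref{eq:pair} gives
\begin{align}
H^*\geq L+(N-1)(1-\zeta)L=\big(N-(N-1)\zeta\big)L,
\end{align}
which matches \eqref{eq:pathach}.

On $\mathbb{C}_N^{(r)}$, we use the argument of \cite{MU_full,MU_journal}. For each $n$, apply \eqref{eq:basic} with $W_k\in\cw_n$, and condition the last term on all of $\cw_n$. The other servers form a path with $N-2$ bundles, so \eqref{eq:chain} gives
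\begin{align}
H^*\geq L+H(A_n|\cq)+(N-2)(1-\zeta)L .
\end{align}
The average of $H(A_n|\cq)$ over $n$ is at least $H^*/N$. Therefore,
\begin{align}
H^*\geq\frac{N}{N-1}\big(N-1-(N-2)\zeta\big)L=\Big(N-\frac{N(N-2)}{N-1}\,\zeta\Big)L,
\end{align}
which matches \eqref{eq:cycleach}. This completes the proof of Theorem~\ref{thm:pc}. Corollary~\ref{cor:pc} is the case $r=1$.

\subsection{Converse for Graphs with Disjoint Cycles}\label{sec:freeconv}
Take any PIR or SPIR scheme on a graph $G$ as in Theorem~\ref{thm:free}. Partition the vertices into the $c$ cycles and some paths with at least one edge each. Consider one such cycle or path, with vertex set $U$ and $\ell$ edges. Let $J$ be the set of all other edges of $G$. Choose $k$ among the $\ell$ edges so that the remaining $\ell-1$ form a path, possibly with no edges. Given $(W_J,\cR,\cq)$, the answers of the servers outside $U$ are constant, so $A_U^{[k]}$ determines $W_k$. By \eqref{eq:chain} with $r=1$,
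\begin{align}
\sum_{n\in U}H(A_n|\cq)\geq H(A_U^{[k]}|W_J,\cR,\cq)=L+H(A_U^{[k]}|W_J,W_k,\cR,\cq)\geq\frac{\ell+1}2L .
\end{align}
The right side is $\frac{|U|+1}2L$ for a cycle and $\frac{|U|}2L$ for a path. Summing over the partition shows that the download is at least $\frac{N+c}2L$. This completes the proof of Theorem~\ref{thm:free}.

\end{document}
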